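# Descending to a d-Stationary Point of $K$-Medians Is PLS-Complete, Even in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-medians model is a standard test problem for methods that compute d-stationary points of nonsmooth difference-of-convex programs, including the perturbed DCA of [Z. Feng and Y. Yuan, arXiv:2601.02084 (2026)]. Its d-stationary points are its local minimizers, and for the $\ell_1$ distance they can be recognized in polynomial time. We prove that, for this distance, finding one that is no worse than a given starting point is PLS-complete. This holds for $n$ unweighted points in the plane, where $K$ is part of the input, points may repeat, and coordinates are written in binary. The problem remains PLS-hard if the starting value may be exceeded by a factor $\sqrt n$, any fixed point of the alternating assignment–median method is accepted, and the point need only be located to a precision given in binary. In this form the result also holds for the Euclidean distance, that is, for the multi-source Weber problem. Hence no choice of perturbations solves these problems in polynomial time, unless every problem in PLS has a randomized polynomial-time algorithm.

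## 1 Introduction

Given $a_1,\dots,a_n\in\mathbb R^d$, the $K$-medians model is the difference-of-convex (DC) program

$$
\min_{\mu\in\mathbb R^{d\times K}}\ \zeta(\mu):=\sum_{i=1}^n\min_{j\in[K]}\|\mu_j-a_i\|
=\underbrace{\sum_{i}\sum_{l}\|\mu_l-a_i\|}_{\phi(\mu)}-\underbrace{\sum_i\max_j\sum_{l\ne j}\|\mu_l-a_i\|}_{\psi(\mu)}. \tag{1}
$$

The $\ell_1$-norm is used in clustering [3, 8], and the Euclidean norm in facility location [5]. For both norms, global minimization is NP-hard in the plane [16], so one aims for a stationary point.

The difference-of-convex algorithm (DCA) guarantees only criticality. Pang, Razaviyayn and Alvarado [20] proposed the stronger target of d-stationarity, and reached it by solving several subproblems per iteration. Feng and Yuan [8] solve a single subproblem, obtained by linearizing $\psi$ at a randomly perturbed point. When $\psi$ is a finite maximum of smooth convex functions, and under further assumptions, they show that the cluster points are almost surely d-stationary. In their experiments on (1), the number of subproblems is comparable to that of DCA. Other randomized methods have followed [9, 13, 18]. This raises the question of whether some method always descends to a d-stationary point of (1) in polynomial time.

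Existing lower bounds leave this question open. For general piecewise affine DC functions, even testing local minimality is co-NP-hard [24], but for $\ell_1$ $K$-medians the test is easy. PLS-hardness is known for clustering heuristics that swap a center [1, 4] or transfer a point and recompute the centers [15]. Those moves are evaluated after they are completed, whereas d-stationarity sees only the initial slope of a move. Lloyd's $k$-means method can take exponentially many steps [25] and can solve PSPACE-complete problems [21], but these results concern the trajectory of one algorithm.

Two features of (1) obstruct the usual PLS reductions. A point that changes cluster pulls its new center toward itself, so every discrete decision reinforces itself. Also, each point exerts a force of at most one, so the available forces have only polynomial range.

Our contributions are as follows.

- We prove that descending to a d-stationary point of (1) with the $\ell_1$-norm is PLS-complete in every fixed dimension $d\ge2$. Here $K$ is part of the input, points may repeat, and coordinates are binary. For $d=1$ the problem is solvable in polynomial time.
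- For both norms, we prove hardness of a weaker task: locating, to a precision given in binary, a fixed point of the alternating method whose value is at most $\sqrt n$ times the starting value.
- We deduce a conditional lower bound for all randomized algorithms, including the perturbed DCA and its hybrid variant with any radii.

The reduction borrows several devices. These are gate weights that decrease along a circuit [12, 22], the consistency graph of [7], a quadratic form of Motzkin–Straus type [17], and the simulation of linear circuits by squared residuals [6]. Our crossing and subdivision steps adapt the mediator gadgets of [19]. The counter in Section 3.3 was suggested by the downward self-reducibility of PLS-complete problems [10].

Section 2 gives the definitions and the main theorem. Section 3 constructs a hard network of binary variables that tolerates errors. Section 4 lays out its linear part on a grid, and Section 5 realizes the layout by data points. Section 6 concludes.

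**Notations.** We write $[K]=\{1,\dots,K\}$, and $\mathbb 1\{\cdot\}$ for an indicator. The vector $\mathbf 1$ has all entries one, and $\mathbf e_p$ is a coordinate vector. A quantity is *polynomial* if its magnitude is bounded by a fixed polynomial in the size of the instance being reduced.

## 2 Preliminaries and Main Result

For an assignment $\pi:[n]\to[K]$, let $\zeta_\pi(\mu)=\sum_i\|\mu_{\pi(i)}-a_i\|$. Then $\zeta=\min_\pi\zeta_\pi$. We call $\pi$ *active* at $\mu$ if $\zeta_\pi(\mu)=\zeta(\mu)$.

**Definition 1.** A point $\mu$ is *d-stationary* if $\zeta'(\mu;h)\ge0$ for all $h$. It is a *fixed point* if it minimizes $\zeta_\pi$ for some active $\pi$ that sends equal data points to the same center.

The alternating methods of [3, 5], with ties broken by index, stop only at fixed points.

The class PLS [11] consists of the total search problems that reduce in polynomial time to the following one.

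> **LocalOpt.** Given Boolean circuits $S:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^\ell\to\{0,\dots,2^L-1\}$, find $x$ with $V(S(x))\le V(x)$.

We study the problem below.

> **Descent.** Given a list of rational points $a_1,\dots,a_n$ and rational centers $\mu^0$, find a d-stationary point $\mu$ of (1) with $\zeta(\mu)\le\zeta(\mu^0)$.

Some condition such as this bound on the value is needed. Placing one center at a median of all the data and the others far away always gives a d-stationary point.

**Proposition 1.**

(i) *A point is d-stationary if and only if it is a local minimizer. Every such point is a fixed point.*

(ii) *For the $\ell_1$-norm, $\mu$ is d-stationary if and only if $\zeta'(\mu;h)\ge0$ for the $2dK$ signed coordinate vectors $h$. Moreover, Descent belongs to PLS.*

*Proof.* Near $\mu$, the function $\zeta$ is the minimum of the convex functions $\zeta_\pi$ with $\pi$ active. Hence d-stationarity and local minimality both mean that $\mu$ minimizes each of them. This proves (i).

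For the $\ell_1$-norm each $\zeta_\pi$ is separable, so coordinate directions suffice. Each $\zeta'(\mu;h)$ can be computed point by point, together with an active $\pi$ attaining it. If one of these derivatives is negative, move the center of each nonempty cluster of $\pi$ to its coordinatewise lower median. This strictly decreases $\zeta$ and uses only coordinates that occur in the input. Iterating from $\mu^0$ is a polynomial local search whose terminal points solve Descent. ∎

**Theorem 1.** *Fix $d\ge2$, and let the norm in (1) be $\ell_1$ or Euclidean. From an instance of LocalOpt one can compute in polynomial time a list of $n$ rational points in $\mathbb R^d$ (with repetitions), a number $K$, centers $\mu^0$, and a rational $\rho>0$ with the following property. If $\mu$ is a fixed point with*

$$\zeta(\mu)\le\sqrt n\,\zeta(\mu^0), \tag{2}$$

*then a solution of the instance can be computed in polynomial time from any rational $\tilde\mu$ with $\max_j\|\tilde\mu_j-\mu_j\|\le\rho$. In particular, Descent with the $\ell_1$-norm is PLS-complete.*

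**Corollary 1.** *Suppose that some problem in PLS has no randomized polynomial-time algorithm. Then no algorithm performs either of the following tasks with probability at least $1/2$ on every planar instance.*

(a) *For either norm, output a point within $\rho$ of a d-stationary point satisfying (2), in time polynomial in the input length and $\log(1/\rho)$.*

(b) *For the $\ell_1$-norm, output in polynomial time a point $\mu$ satisfying (2) and $\zeta'(\mu;h)\ge-\frac12\|h\|_1$ for all $h$.*

*Proof.* Part (a) follows from Theorem 1 and Proposition 1(i). In (b), the derivatives along coordinate vectors are integers, so $\mu$ is d-stationary by Proposition 1(ii). ∎

**Remark 1.** For $d=1$, optimal clusters can be taken to be intervals, and dynamic programming finds a global minimizer. If the data and $\mu^0$ have coordinates in $\{0,\dots,U\}$, the search in Proposition 1 ends within $ndU$ steps. Thus the $\ell_1$ result needs both $d\ge2$ and the binary encoding.

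## 3 A Hard Network That Tolerates Errors

A *network* on *spins* $s\in\{0,1\}^m$ is a convex quadratic with rational data, given term by term:

$$F(s)=\tfrac12\sum_e\omega_e\langle b_e,s\rangle^2-\langle c,s\rangle,\qquad\omega_e>0,\quad b_e\neq0 .$$

Spin $i$ is *on* if $s_i=1$. Its *field* is the partial derivative $\partial_iF(s)$, and its *size* is $r_i=\sum_e\omega_e|b_{ei}|\,\|b_e\|_1$. The state $s$ is *$\varepsilon$-stable* if

$$(2s_i-1)\,\partial_iF(s)\ge-\varepsilon r_i\qquad\text{for all }i.$$

**Proposition 2.** *From an instance of LocalOpt one can compute in polynomial time a network with $r_i>0$ and $|c_i|\le2r_i$, a set $O$ of spins, and $\varepsilon\in(0,1)$ with $1/\varepsilon$ polynomial, such that the following holds. For every $\varepsilon$-stable $s$, a solution can be computed in polynomial time from $(s_i)_{i\in O}$, and*

$$(2s_i-1)\,\partial_iF(s)\ge2\varepsilon r_i\qquad(i\in O). \tag{3}$$

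The rest of this section proves Proposition 2.

### 3.1 Wires and gates

A *wire* from spin $p$ to spin $i$, with weight $g$ and tolerance $h>0$, is the term $(gs_p+hs_i)^2/(2h)$. It adds $gs_p+hs_i$ to the field of $i$ and $|g|+h$ to $r_i$. We call $g^2/h+|g|$ its *load* on $p$. The load is the wire's contribution to $r_p$, and it bounds the wire's effect on the field of $p$.

A *gate* is a spin with at most two inputs. Let $g>0$ be four times the total load on it. The gate receives the linear term $gs_i/2$, and a wire of weight $-g$ and tolerance $g/10$ from each input. Each such wire has load $11g$.

The field of a gate differs from $g(\frac12-\text{sum of inputs})$ by at most $g/5+g/4=0.45g$. Its size lies in $[g/4,3g]$. Hence, for $\varepsilon\le1/100$, every gate equals the NOR of its inputs in every $\varepsilon$-stable state.

### 3.2 Registers

Gates pass information from heavy spins to light ones. The next gadget works in the opposite direction, for information that can be verified.

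Fix a graph with $N$ vertices and adjacency matrix $\mathsf A$, partitioned into $k\ge2$ cliques called *groups*. A *transversal* is an independent set with one vertex in each group. Put

$$P=4kN,\qquad\kappa=\frac1{2PN},\qquad\eta=\frac{\kappa}{20k},\qquad W=\mathrm{Id}+\kappa\big(\mathbf 1\mathbf 1^\top-(k-\tfrac12)\mathrm{Id}-P\mathsf A\big).$$

All entries of $W$ are at most $1$, and the absolute row sums of $W-\mathrm{Id}$ are at most $1$. By diagonal dominance, $y^\top Wy$ is a nonnegative combination of the squares $y_v^2$ and $(y_u\pm y_v)^2$. We use this representation below.

Define *levels* $\theta_i=(1+3\eta)^i$ and steps $\delta_0=1$, $\delta_i=\theta_i-\theta_{i-1}$. Then $\eta\theta_i\le\delta_i\le\theta_i$. Let $I$ be the least index with $\theta_I\ge1/\eta$, and set

$$M=\theta_I,\qquad G=M^2+2,\qquad\Lambda_0=5(I+2)G^2/\eta .$$

Let $T$ be the least index with $\eta^2\theta_T^2\ge8\Lambda_0$, and set $G'=3N\theta_T$. Then $\theta_T>G$, and all these constants are polynomial in $N$. We add an index $*$ with $\theta_*=\delta_*=M$. The conditions $i\le I$ and $i>I$ never include $*$.

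A *register of scale $\lambda>0$* has a spin $s_{vi}$ for each vertex $v$ and each $i\in\{0,\dots,T,*\}$. Its *outputs* are the spins $s_{vT}$. For each $v$ it reads two external spins, a *seed* $\sigma_v$ and a *veto* $f_v$. With $y_v=\sum_i\delta_is_{vi}$, it consists of the terms

$$\lambda\Big(\tfrac12y^\top Wy-\sum_{v,i}\delta_i\big(\theta_i-2\cdot\mathbb 1\{i=0\}+G\cdot\mathbb 1\{i\le I\}\big)s_{vi}\Big)$$

and the following wires into $s_{vi}$, each of tolerance $\lambda\eta\delta_i^2/4$:

- from $\sigma_v$, with weight $\lambda\delta_iG$ if $i\le I$ and $-\lambda\delta_iG$ if $i=*$;
- from $f_v$, with weight $-\lambda\delta_iG'$ for every $i$.

Each of the $I+2$ wires from $\sigma_v$ has load at most $5\lambda G^2/\eta$. So the register puts a load of at most $\lambda\Lambda_0$ on each seed. A transversal is *allowed* if $f_v=0$ at all its vertices.

**Lemma 1 (Amplification).** *There is $\varepsilon\in(0,1/100]$, with $1/\varepsilon$ polynomial in $N$, for which the following holds. Suppose that the only other terms containing spins of the register are wires leaving its outputs, with load at most $2\lambda\Lambda_0$ on each output. Let $s$ be $\varepsilon$-stable, and let $\Sigma=\{v:\sigma_v=1\}$ be empty or an allowed transversal. Then $\{v:s_{vT}=1\}$ is empty or an allowed transversal, and it is nonempty if $\Sigma$ is nonempty. Every output satisfies the inequality in (3).*

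*Proof.* Let $Y=\sum_vy_v$ and $t=Wy$. Writing $u\sim v$ for adjacency, we have

$$t_v=y_v+\kappa\Big(Y-(k-\tfrac12)y_v-P\sum_{u\sim v}y_u\Big)\le Y\le2N\theta_T. \tag{4}$$

Call $s_{vi}$ *blocked* if $i\le I$ and $\sigma_v=0$, or if $i=*$ and $\sigma_v=1$. The field of $s_{vi}$, divided by $\lambda\delta_i$, is within $\frac34\eta\theta_i$ of

$$h_{vi}=t_v-\theta_i+2\cdot\mathbb 1\{i=0\}-G\cdot\mathbb 1\{s_{vi}\text{ blocked}\}-G'f_v .$$

Indeed, each of the at most two incoming wires causes an error of at most $\eta\theta_i/4$. The load on an output causes at most $2\Lambda_0/\delta_T\le\eta\theta_T/4$.

The size $r_{vi}$ is at most $\lambda$ times a polynomial in $N$. We may therefore choose $\varepsilon$ so that $\varepsilon r_{vi}\le\lambda\delta_i\eta/8$ for all $v,i$. Stability then gives

$$s_{vi}=1\ \Rightarrow\ h_{vi}\ge-\eta\theta_i,\qquad\qquad h_{vi}>\eta\theta_i\ \Rightarrow\ s_{vi}=1. \tag{5}$$

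Let $U=\{v:y_v>0\}$. By (4) and (5), $U$ contains no vetoed vertex. Moreover, if a blocked spin at $v$ is on, then $t_v\ge M^2$.

*Step 1: if $Y<M$, then $U=\Sigma$.* Here $t_v<M$ and $y_v<M$. So the blocked spins and the spins $s_{v*}$ are off. The spins with $i>I$ are also off, since $(1-\eta)(1+3\eta)>1$. Hence $U\subseteq\Sigma$. A vertex $v\in\Sigma$ has no neighbor in $U$, so $t_v\ge0$ and $h_{v0}\ge1$. Thus $s_{v0}=1$.

*Step 2: if $Y\ge M$, then $U$ is a transversal.* Let $v\in U$, and let $\theta$ be the highest level of a spin at $v$ that is on. By (5), $t_v\ge(1-\eta)\theta-2$, and so $\theta\le2Y$.

The steps telescope, so $y_v\le\theta$ unless $s_{v*}$ and some $s_{vi}$ with $i\le I$ are both on. In that case one of the two is blocked. Then $Y\ge M^2$, and $y_v\le\theta+M\le\theta+\eta Y$. Since $\eta Y\ge1$, in either case

$$t_v-y_v\ge-\eta\theta-2-\eta Y\ge-5\eta Y=-\frac{\kappa Y}{4k}.$$

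By (4), every $v\in U$ therefore satisfies

$$(k-\tfrac12)y_v+P\sum_{u\sim v}y_u\le Y':=\Big(1+\frac1{4k}\Big)Y.$$

The vertices of $U$ that have a neighbor in $U$ contribute at most $NY'/P=Y'/(4k)$ to $Y$. Every other vertex of $U$ contributes at most $Y'/(k-\frac12)$. If there were at most $k-1$ of the latter, then

$$Y\le\Big(1-\frac1{2k}+\frac1{4k}\Big)Y'<Y.$$

So at least $k$ vertices of $U$ have no neighbor in $U$, and they form a transversal. Every remaining vertex shares a group with one of them, and hence is not in $U$.

*Step 3: the outputs indicate $U$.* By Steps 1 and 2, either $U=\Sigma=\emptyset$ or $U$ is an allowed transversal. In the first case $t=0$.

In the second case, let $v\in U$ minimize $y_v$. By (4), $t_v\ge(1+\kappa/2)y_v$, and $t_u\ge t_v$ for all $u\in U$. Let $i$ be the largest index in $\{0,\dots,T\}$ with $(1+\eta)\theta_i<t_v$. We claim that $i$ exists and $y_v\ge\theta_i$.

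- If $\sigma_v=1$, then $s_{v0}=1$, so $t_v\ge1+\kappa/2>1+\eta$. By (5), the spins with indices $0,\dots,i$ are on.
- If $\sigma_v=0$, consider any spin at $v$ that is on. It is $s_{v*}$, or it is blocked, or its index exceeds $I$. Accordingly, $t_v$ is at least $(1+\kappa/2)M$, $M^2$, or $(1-\eta)(1+3\eta)M$. Each of these exceeds $(1+\eta)M$, so $i\ge I$. By (5), the spins with indices $*,I+1,\dots,i$ are on.

This proves the claim. If $i<T$, then $t_v\le(1+\eta)(1+3\eta)y_v<(1+\kappa/2)y_v$, a contradiction. Thus every $u\in U$ has $y_u\ge\theta_T$ and $h_{uT}>\eta\theta_T$. Every $u\notin U$ has a neighbor in $U$, so $t_u\le\kappa(2N-P)\theta_T<0$.

In both cases, $h_{uT}>\eta\theta_T$ on $U$ and $h_{uT}\le-\theta_T$ outside $U$. So the outputs that are on are exactly those in $U$. Every output field has the matching sign and absolute value at least $\lambda\delta_T\eta/4\ge2\varepsilon r_{uT}$. ∎

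The load bounds allow the outputs of a register of scale $\lambda$ to serve as the seeds of a register of scale $2\lambda$. A *chain* consists of registers of scales $1,2,4,\dots$ connected in this way, with common vetoes. By induction, Lemma 1 applies from the seeds of its first register to the outputs of its last.

### 3.3 Proof of Proposition 2

*The graph.* Take a circuit of fan-in two that accepts $(x,\tau)$, where $\tau$ is an $L$-bit integer, exactly when $V(x)\ge\tau$. Each input bit gives a group consisting of its two values. Each gate gives a group consisting of the rows of its truth table, with only the accepting rows kept for the output gate. Join two vertices if they lie in the same group or give different values to some input bit or gate. Transversals then correspond bijectively to accepted pairs $(x,\tau)$.

*The network.* We use $L$ chains over this graph, and $O$ consists of the outputs of their last registers. Let $U_j$ be the output set of chain $j$. Let $x_j$ be the string whose ones are the bits of $x$ given the value $1$ by their own groups in $U_j$. Put

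$$\beta_j=\mathbb 1\{U_j\ne\emptyset\},\qquad\tau_j=\sum_{l<j}\beta_l2^{L-l}+2^{L-j}.$$

Let $\bar x=x_j$ for the largest $j$ with $\beta_j=1$, and let $\bar x$ be the zero string if there is none. We add the following NOR circuits, deleting any gate that feeds nothing.

- The *veto circuit* of chain $j$ reads $U_1,\dots,U_{j-1}$. It vetoes the $L$ input-bit vertices that contradict $\tau=\tau_j$.
- The *seed circuit* reads all of $O$. It seeds chain $j$ with the transversal of $(S(\bar x),\tau_j)$ if $V(S(\bar x))\ge\tau_j$, and with $\emptyset$ otherwise.

*The weights.* Let $\Lambda$ denote the total load of the wires placed so far. First place the seed wires of the first register of every chain. Next place the seed circuit, from its last gate to its first. Then, for $j=L,\dots,1$, do the following:

1. Extend chain $j$ until its last scale lies in $[\Lambda,2\Lambda)$, with $\Lambda$ taken before the extension.
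2. Place the veto wires of chain $j$.
3. Place its veto circuit, from the last gate to the first.

All wires leaving the last outputs of chain $j$ were placed before its length was chosen. So the load condition of Lemma 1 holds.

A gate multiplies $\Lambda$ by at most $89$, and a chain multiplies it by a polynomial factor. Hence $\log\Lambda$ and the chain lengths are polynomial, and the construction takes polynomial time. For a gate, $|c_i|=g/2\le2r_i$. For a register spin, the veto wire alone gives $r_i\ge|c_i|$ and $r_i>0$.

*Correctness.* Let $s$ be $\varepsilon$-stable. All gates are correct, so the seed set of each chain is empty or an allowed transversal. Lemma 1 gives (3) and

$$\beta_j=1\ \Rightarrow\ V(x_j)\ge\tau_j,\qquad\qquad\beta_j=0\ \Rightarrow\ V(S(\bar x))<\tau_j .$$

Let $\bar\beta=\sum_j\beta_j2^{L-j}$. The last index with $\beta_j=1$ has $\tau_j=\bar\beta$, so $V(\bar x)\ge\bar\beta$. The last index with $\beta_j=0$ has $\tau_j=\bar\beta+1$, so $V(S(\bar x))\le\bar\beta$. If either index does not exist, the corresponding inequality is trivial. Thus $\bar x$ solves LocalOpt. ∎

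## 4 A Grid Layout of the Network

Adjust the weights $\omega_e$ so that $\|b_e\|_1=1$. This changes neither $F$ nor the sizes, and now $r_i=\sum_e\omega_e|b_{ei}|$.

A *linear circuit* has ordered nodes $p$, each with a real variable $X_p$, a *scale* $w_p>0$, and a residual

$$Z_p=X_p-(\text{a linear form in earlier variables}).$$

Write $Z=DX$ and $E=D^{-1}$. The circuit is *$C$-balanced* if

$$|D_{qp}|,\ |E_{qp}|\le C\min\{1,w_q/w_p\}\qquad\text{for all }p,q.$$

Two distinct nodes $p,q$ *interact* if $X_pX_q$ has a nonzero coefficient in $Q(X)=\sum_pZ_p^2/w_p$.

**Lemma 2 (Grid layout).** *One can compute in polynomial time a $C$-balanced circuit, with $C$ polynomial, that has the following properties.*

(i) *Each term $e$ has a source node of scale $\omega_e$ with $Z_e=X_e$. Each spin $i$ has a node $o_i$ of scale $r_i$, and $E_{o_ie}=b_{ei}$.*

(ii) *The nodes occupy distinct points of $\mathbb Z^2$, and interacting nodes are grid neighbors. Each $o_i$ has its own unoccupied grid neighbor.*

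*Proof.* *Step 1: rows and columns.* Draw a horizontal row for each term $e$, with scale $\omega_e$, and one for each spin $i$, with scale $r_i$. Order the rows vertically by scale. Each row is a path of nodes of its scale. Its first node has $Z_p=X_p$, and each later node $q$ with predecessor $p$ has $Z_q=X_q-X_p$. Row $e$ starts at the source $e$, and row $i$ ends at $o_i$.

For each $b_{ei}\ne0$, draw a separate vertical path from a node of row $e$ to a node of row $i$. At each intermediate row, this path has two nodes of that row's scale, and the edge between them crosses one edge of the row. Just before row $i$ it has a node $p'$ of scale $r_i$. Each new node $q$ on the path, with predecessor $p$, has

$$Z_q=X_q-\min\{1,w_q/w_p\}X_p.$$

The scales along the path are monotone, so these coefficients multiply to $\min\{1,r_i/\omega_e\}$. The receiving node $q$ of row $i$, with row predecessor $p$, gets the residual

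$$Z_q=X_q-X_p-\frac{b_{ei}}{\min\{1,r_i/\omega_e\}}X_{p'} .$$

The last coefficient has absolute value at most $1$, because $|b_{ei}|\le1$ and $\omega_e|b_{ei}|\le r_i$.

There is at most one directed path between any two nodes, and $E_{qp}$ is the product of the coefficients along it. So (i) holds and the circuit is $1$-balanced.

The interaction graph consists of the drawn edges and one edge $pp'$ beside each receiving node. Put enough nodes on the rows to separate all junctions, crossings and row ends. Then all degrees are at most $3$, and each $o_i$ has degree $1$. The crossings involve disjoint quadruples of nodes of degree $2$.

*Step 2: removing crossings.* If edges $pp'$ and $qq'$ cross, all four nodes have the same scale $w$. These edges contribute the cross terms $-2(X_pX_{p'}+X_qX_{q'})/w$ to $Q$. Add a node $z$ of scale $w$ with

$$Z_z=X_z-X_p-X_{p'}-X_q-X_{q'}.$$

Its square cancels both cross terms. It creates the cycle $pqp'q'$ and four spokes to $z$, which can all be drawn near the former crossing edges. The interaction graph becomes planar with maximum degree $4$, and the circuit is $4$-balanced.

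*Step 3: subdividing.* A planar graph of maximum degree $4$ can be drawn in polynomial time on a grid of polynomial size, with vertices at distinct grid points and edges along internally disjoint grid paths [2, 23]. Take such a drawing and dilate it by $3$. Each $o_i$ now has its own unoccupied neighbor.

Write $\xi_p=X_p/w_p$. Consider an edge $pq$ whose term in $Q$ is $2h\xi_p\xi_q$. This term comes from a single square $Z_z^2/w_z$, and

$$|D_{zp}D_{zq}|/w_z\le1/\max\{w_p,w_q\}.$$

Hence $|h|\le\min\{w_p,w_q\}$. Place new nodes $z_1,\dots,z_l$ of scale $|h|$ at the interior grid points of this edge. With $z_0=p$, set

$$Z_{z_j}=|h|\big(\xi_{z_j}-\xi_{z_{j-1}}+\operatorname{sgn}(h)\,\xi_q\big).$$

The cross terms of $Z_{z_j}^2/|h|$ are $-2|h|\xi_{z_j}\xi_{z_{j-1}}+2h(\xi_{z_j}-\xi_{z_{j-1}})\xi_q$. The second parts telescope and cancel the edge $pq$. Only the edges of the path $p,z_1,\dots,z_l,q$ remain. Finally,

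$$X_{z_j}=\sum_{j'\le j}Z_{z_{j'}}+\frac{|h|}{w_p}X_p-j\frac{h}{w_q}X_q,$$

so the new rows of $D$ and $E$ satisfy the balance condition with $C=4(l+1)$.

Steps 2 and 3 change no earlier residual, so (i) is preserved. ∎

Let $\nu$ be the number of nodes, and put

$$R=2\nu^2C^2,\qquad\gamma=\frac{\varepsilon}{2R},\qquad\Gamma=\frac{\nu C^2}{\gamma},\qquad H=D^\top\operatorname{diag}\Big(\frac1{\gamma_pw_p}\Big)D,$$

where $\gamma_p=1$ at the sources and $\gamma_p=\gamma$ at all other nodes. The matrix $H$ is positive definite. The squares $Z_e^2$ have no cross terms, so $H_{pq}\ne0$ for $p\ne q$ exactly when $p$ and $q$ interact. The identity $D_{pp}=1$ and the balance condition give

$$H_{pp}\ge1/w_p,\qquad|H_{pq}|\le\Gamma/\max\{w_p,w_q\}. \tag{6}$$

**Lemma 3 (Response to inexact forces).** *Let $s\in\{0,1\}^m$ and $HX=\sum_is_i\mathbf e_{o_i}+u$, where $\|u\|_\infty\le\gamma$. Then, for all $q$ and $i$,*

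$$|X_q|\le Rw_q,\qquad|X_{o_i}-c_i-\partial_iF(s)|\le\varepsilon r_i/2 .$$

*Proof.* Let $f=HX$, so that $\|f\|_\infty\le2$. Inverting $H$ gives

$$X_q=\sum_pE_{qp}\,\gamma_pw_p\,(E^\top f)_p .$$

Here $|E_{qp}|w_p\le Cw_q$ and $|(E^\top f)_p|\le2\nu C$, which proves the first bound.

Now take $q=o_i$. Each node that is not a source contributes at most $2\nu C^2\gamma r_i$ in absolute value. At a source, $(E^\top f)_e$ is within $\nu C\gamma$ of $\langle b_e,s\rangle$. Hence $X_{o_i}$ is within $R\gamma r_i=\varepsilon r_i/2$ of $\sum_e\omega_eb_{ei}\langle b_e,s\rangle=\partial_iF(s)+c_i$. ∎

## 5 Realization by a $K$-Medians Instance

### 5.1 The data points

We use one center for each node $p$, starting at its grid point $\mu_p^0$. For each $i$ we add a *dummy* center, starting at the unoccupied neighbor of $o_i$. Thus $K=\nu+m$.

Let $v_p$ be the horizontal unit vector if the coordinates of $\mu_p^0$ have even sum, and the vertical one otherwise. The variable $X_p$ will be the displacement of center $p$ along $v_p$.

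A grid edge $pq$ has two *sites*, obtained by moving its midpoint a distance $3/8$ perpendicular to it. In both norms, a site $z$ is equidistant from $\mu_p^0$ and $\mu_q^0$, and every other grid point is farther by at least $1/8$.

Let $\chi_p$ be the derivative of $\|\cdot-z\|$ at $\mu_p^0$ along $v_p$, and define $\chi_q$ likewise. These slopes depend on the edge and the site, and their absolute values lie in $\{1,\frac45,\frac35\}$. Exactly one of $v_p,v_q$ is perpendicular to the edge. So *the choice of site gives $\chi_p\chi_q$ either sign*.

The *point with offset $t$* at the site $z$ is $z+t(\mu_p^0-\mu_q^0)/(2\bar\chi)$, where $\bar\chi=1$ for the $\ell_1$-norm and $\bar\chi=4/5$ for the Euclidean norm.

Let $A=24\lceil1/\gamma\rceil$. The data points are of four kinds.

1. **Links.** For each interacting pair $pq$, choose the site for which $\Delta_{pq}:=\chi_p\chi_q/(AH_{pq})$ is positive. Place there the points with offsets $j\Delta_{pq}$, for the integers $|j|\le J_{pq}:=\lfloor3R(w_p+w_q)/\Delta_{pq}\rfloor$.

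2. **Switches.** For $p=o_i$, choose a site of the edge from $p$ to its dummy, and call the slope of $p$ there $\chi_i^{\rm sw}$. Place $A/|\chi_i^{\rm sw}|$ copies of the point with offset $\chi_i^{\rm sw}c_i$.

3. **Ladders.** For each node $p$, put
$$\alpha_p=AH_{pp}+\sum_q\frac{\chi_p^2}{\Delta_{pq}},\qquad\alpha_p'=-\sum_q\chi_pJ_{pq}-A\cdot\mathbb 1\{p=o_i\text{ for an }i\text{ with }\chi_i^{\rm sw}>0\}.$$
The sums run over the at most four nodes that interact with $p$. Place the points $\mu_p^0+\frac{2j-\alpha_p'}{\alpha_p}v_p$, for the integers $|j|\le\lceil3R\alpha_pw_p+|\alpha_p'|\rceil$.

4. **Walls.** For each node $p$, place $B$ copies of each of the two points $\mu_p^0\pm2Rw_pv_p$. Place $2B$ copies of the starting point of each dummy.

By (6),

$$\Delta_{pq}\ge\frac{\max\{w_p,w_q\}}{3A\Gamma},\qquad1\le\alpha_pw_p\le13A\Gamma. \tag{7}$$

Hence the number $n_0$ of points of the first three kinds is polynomial. The ladder of $p$ lies within a polynomial multiple of $w_p$ from $\mu_p^0$.

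Multiplying $F$ by a positive constant multiplies all $w_p$ and $c_i$ by that constant. It changes neither $n_0$ nor the $\varepsilon$-stable states. We use this freedom to make every $w_p\le B^{-2}$.

Below, $o(1)$ denotes a quantity bounded by $\Pi/B$, where $\Pi$ is polynomial and independent of $B$. We take $B$ to be a polynomial large enough that these quantities fall below the inverse-polynomial thresholds used in the proof. The instance has $n=2BK+n_0$ rational points and is computable in polynomial time.

### 5.2 Proof of Theorem 1

For $d>2$, embed the data in a coordinate plane. Let $\mu$ be a fixed point satisfying (2), with assignment $\pi$.

*Step 1: one center lies near each starting point.* We have $\zeta(\mu^0)\le n_0+1$. If some starting point had no center within $1/50$, its walls would cost at least $B/50$. For large $B$ this exceeds $\sqrt n\,(n_0+1)$, contrary to (2).

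So, after relabeling, each center is within $1/50$ of its starting point. Walls and ladders are then assigned to their own centers. Each link or switch is assigned to one end of its edge.

Every center minimizes the total distance to its nonempty cluster, so it lies in the plane. Every dummy stays exactly at its starting point, because $2B>n_0$.

*Step 2: the walls confine the centers.* For a node $p$, write $\mu_p=\mu_p^0+X_pv_p+Y_pv_p^\perp$ and $\bar w=2Rw_p$. Let $\delta$ be the distance from $\mu_p$ to the segment joining the two wall points.

The distances from $\mu_p$ to these two points sum to at least $2\sqrt{\bar w^2+\delta^2}$. For the $\ell_1$-norm, the sum equals $2\bar w+2\delta$. For the Euclidean norm, the bound follows by reflection if $|X_p|\le\bar w$. Otherwise the sum is at least $\delta+\sqrt{4\bar w^2+\delta^2}$, which also suffices.

Moving $\mu_p$ to the nearest point of the segment cannot lower the cost of its cluster. Therefore $2B\big(\sqrt{\bar w^2+\delta^2}-\bar w\big)\le n_0\delta$, which gives

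$$|Y_p|\le\delta\le2n_0\bar w/B,\qquad|X_p|\le3Rw_p. \tag{8}$$

*Step 3: the balance of forces.* By optimality of $\mu_p$, one can choose subgradients of its distances to the points of its cluster that sum to zero. We call their components along $v_p$ *forces*, and add them up by kind.

**Links.** Expand the norm around the site. By (8) and the bound $w_p,w_q\le B^{-2}$, a link $a$ with offset $t$ satisfies

$$\|\mu_p-a\|-\|\mu_q-a\|=\chi_pX_p-\chi_qX_q-t+o(1)\max\{w_p,w_q\}.$$

By (7), the error is less than $\Delta_{pq}/2$. Put $x=(\chi_pX_p-\chi_qX_q)/\Delta_{pq}$, so that $|x|<J_{pq}+1$. The numbers of links assigned to $p$ and to $q$ are then within $2$ of $J_{pq}-x$ and $J_{pq}+x$, respectively.

Each link assigned to $p$ exerts the force $\chi_p+o(1)$. Their total is therefore within $2+o(1)$ of

$$\chi_pJ_{pq}-\frac{\chi_p^2}{\Delta_{pq}}X_p+AH_{pq}X_q .$$

The same formula holds with $p$ and $q$ exchanged.

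**Switches.** Let $p=o_i$. All copies of its switch are assigned to the same center. If $\chi_i^{\rm sw}<0$, set $s_i=1$ when that center is $p$. If $\chi_i^{\rm sw}>0$, set $s_i=1$ when it is the dummy. Otherwise set $s_i=0$. The total force of the switch on $p$ is

$$-As_i+A\cdot\mathbb 1\{\chi_i^{\rm sw}>0\}+o(1).$$

Since $|c_i|\le2r_i$ and the dummy has not moved, the distance from the switch to $\mu_p$ minus its distance to the dummy is $\chi_i^{\rm sw}(X_p-c_i)+o(1)r_i$. Hence

$$(2s_i-1)(X_{o_i}-c_i)\ge-\varepsilon r_i/2. \tag{9}$$

**Ladders.** Except for a nearest one, each ladder point is at least $1/\alpha_p$ from $\mu_p$ along $v_p$. By (7) and (8), the $j$th such point exerts the force $\operatorname{sgn}(\alpha_pX_p+\alpha_p'-2j)+o(1)$. The nearest point exerts a force in $[-1,1]$. The sum of the signs over all $j$ is within $1$ of $\alpha_pX_p+\alpha_p'$. So the total force of the ladder is within $3+o(1)$ of this value.

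**Walls.** The total wall force is $B\,[g(X_p+\bar w)+g(X_p-\bar w)]$. For the $\ell_1$-norm, $g=\operatorname{sgn}$. For the Euclidean norm, $g(t)=t/\sqrt{t^2+Y_p^2}$. At a kink, $g$ takes some value in $[-1,1]$.

This force is zero or has the sign of $X_p$. If $|X_p|\le\bar w/2=Rw_p$, its absolute value is at most $2BY_p^2/\bar w^2\le8n_0^2/B=o(1)$.

Now add the four contributions and divide by $A$. The definitions of $\alpha_p$ and $\alpha_p'$ cancel the constants and the extra diagonal terms. Before the division, the errors total at most $4\cdot2+3+o(1)\le12$. We obtain

$$HX=\sum_is_i\mathbf e_{o_i}+u-u',\qquad\|u\|_\infty\le12/A\le\gamma, \tag{10}$$

where $u'$ collects the remaining wall forces. Thus $u_p'X_p\ge0$, and $u_p'=0$ whenever $|X_p|\le Rw_p$.

*Step 4: decoding.* Let $X^*=H^{-1}\big(\sum_is_i\mathbf e_{o_i}+u\big)$. By Lemma 3, $|X_p^*|\le Rw_p$ for all $p$. Hence (10) gives

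$$(X-X^*)^\top H(X-X^*)=-\sum_pu_p'(X_p-X_p^*)\le0,$$

so $X=X^*$. Lemma 3 and (9) now show that $s$ is $\varepsilon$-stable. By (3) and Lemma 3,

$$(2s_i-1)(X_{o_i}-c_i)\ge\tfrac32\varepsilon r_i\qquad(i\in O).$$

Set $\rho=\varepsilon\min_ir_i$. Given $\tilde\mu$ within $\rho$ of $\mu$, label its centers by their nearest grid points and compute their displacements $\tilde X_p$. For $i\in O$, the sign of $\tilde X_{o_i}-c_i$ determines $s_i$. Proposition 2 then yields a solution of LocalOpt.

By Proposition 1, every solution of Descent is a fixed point satisfying (2), and Descent with the $\ell_1$-norm belongs to PLS. It is therefore PLS-complete. ∎

**Remark 2.** A global minimizer satisfies (8), and the scales $w_p$ can be reduced further without changing $n$. So we may also arrange that $\zeta(\mu^0)\le(1+2^{-n})\min\zeta$. The problem remains hard even when the starting point is this close to optimal.

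## 6 Conclusion

For $\ell_1$ $K$-medians in the plane, with $K$ part of the input, repeated points and binary coordinates, descending to a d-stationary point is as hard as any polynomial local search problem. Locating such a point to a prescribed precision is also PLS-hard for the Euclidean norm. In the $\ell_1$ case, stationarity is easy to test and an improving step is easy to find. Cheaper iterations therefore cannot give a polynomial worst-case bound, unless all of PLS is tractable.

Our instances use many centers and an exponential range of lengths. We leave open the case of fixed $K$ in high dimension, the case of randomly perturbed data, and the variant in which the bound on the value is replaced by the requirement that no cluster be empty.
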